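\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}

\title{Mutual Fairness under False Names: One Quarter Is the Optimal Efficiency in Monotonic Games with Replicable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative learning, agents pool their data and are paid with copies of a model. Filter, M\"oller and \"Oz\c{c}ep gave a mechanism for this setting in which any two players profit equally from each other (balanced reciprocity) and some player receives the full value of the coalition. However, data that can be copied can also be submitted under several names. We determine how much of their guarantee survives this. Call a mechanism false-name-proof if a player who splits, copies or withholds data never obtains, under any one of its names, more than its honest reward. We consider mechanisms for all finite monotonic games whose rewards are non-negative, feasible and depend only on the coalition's own subgame. Our main result is that no such mechanism that is reciprocal and false-name-proof can guarantee its best-rewarded player more than $1/4$ of the coalition's value. We construct an individually rational mechanism that attains $1/4$. Under the original mechanism, $k$ names can multiply a reward by almost $k$, even in coverage games. On submodular games, the optimal guarantee lies between $1/2$ and $17/18$.
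\end{abstract}

\section{Introduction}

When institutions train a model on their joint data, the natural reward for each of them is a version of that model. Such a reward differs from money, because giving it to one participant does not take it from another. Sim and colleagues \cite{sim} therefore replaced the efficiency axiom of cooperative game theory by \emph{weak efficiency}: nobody receives more than the value of the coalition, and somebody receives all of it.

Filter, M\"oller and \"Oz\c{c}ep \cite{fmo} added a requirement of mutual fairness. Their Balanced Reciprocity Axiom demands that the gain of player $i$ from the presence of $j$ equal the gain of $j$ from the presence of $i$. They showed that this can be combined with weak efficiency in every monotonic game, and that the resulting mechanism is unique. They motivate the axiom as a safeguard against strategic exploitation, but they take the set of players as given.

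Replicability makes that assumption delicate. A participant can copy part of its data and submit the copy under a second name. This may seem harmless, since a second copy of a model is worth nothing. We show that it is not harmless. Under the mechanism of Filter and colleagues, a player entitled to an arbitrarily small fraction of the joint value can obtain all of it in this way (Theorem~\ref{thm:attack}). As the mechanism is unique, any repair that keeps reciprocity and feasibility must give up some efficiency.

This paper determines the loss exactly for monotonic games. We measure a manipulation by the best reward that any of the manipulator's names receives. If a reciprocal mechanism with non-negative, feasible rewards admits no profitable manipulation, then for every $\alpha>1/4$ there is a game in which \emph{every} player receives less than an $\alpha$-fraction of the joint value (Theorem~\ref{thm:lower}). Conversely, a mechanism based on minimum cuts at geometrically spaced value thresholds guarantees the fraction $1/4$ (Theorem~\ref{thm:upper}). Every fraction below $1/4$ is compatible with all remaining axioms of \cite{fmo}, including the strict ones (Corollary~\ref{cor:strict}).

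The impossibility is the harder half. It assumes no linearity, continuity or homogeneity of the mechanism. Its proof shows that any such mechanism contains a strategy for the online bidding problem, whose optimal competitive ratio is $4$. The main text outlines this argument, and Appendix~\ref{app:lower} gives it in full.

\section{Problem Formulation}\label{sec:model}

Players have names in $\mathbb N$. A \emph{game} $(N,v)$ consists of a finite set $N\subset\mathbb N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All games are \emph{monotonic}: $v(A)\le v(B)$ for $A\subseteq B$. We write $A+i$, $A-i$ and $v_i$ for $A\cup\{i\}$, $A\setminus\{i\}$ and $v(\{i\})$, and $(C,v)$ for the subgame on $C\subseteq N$. A game is \emph{submodular} if $v(A+i)-v(A)$ does not increase as $A\subseteq N-i$ grows. An example is a \emph{coverage game}, in which players hold items of non-negative weight and a coalition is worth the total weight of the distinct items it holds.

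A \emph{mechanism}, or solution function, assigns a reward $\M_i(N,v)$ to every player of every game. The reward of $i\in C$ when the coalition $C$ forms is $\M^C_i=\M_i(C,v)$. Thus we assume throughout that the rewards within a coalition do not depend on the data of outsiders. The mechanism of \cite{fmo} has this property.

A \emph{disguise} of player $i$ in $(N,v)$ is a game $(N',v')$ with $N'=(N-i)\cup I$, where $I$ is a non-empty set of names disjoint from $N-i$, such that
\begin{equation}\label{eq:disguise}
v'(A)=v(A)\quad\text{and}\quad v'(A\cup I)\le v(A+i)\qquad\text{for all }A\subseteq N-i .
\end{equation}
So the other players are unchanged, and the names in $I$ together contribute no more than $i$ did. This covers splitting, copying and withholding data.

\section{Axioms for Incentives, Fairness and False Names}

\subsection{Incentive Axioms}

We keep the labels of \cite{fmo} and add a parameter to R3. The following are required for all games, all non-empty coalitions $C$ and all $i\in C$.

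\begin{description}
\item[R1 Non-negativity:] $\M^C_i\ge0$.
\item[R2 Feasibility:] $\M^C_i\le v(C)$.
\item[R3($\alpha$) Weak $\alpha$-Efficiency:] $\max_{j\in C}\M^C_j\ge\alpha\,v(C)$.
\item[R4 Individual Rationality:] $\M^C_i\ge v_i$.
\end{description}
Given R2, the original weak efficiency axiom is R3(1). Axiom R5 of \cite{fmo} gives each non-member $j$ the value $v_j$, and we adopt it as a convention. The additional axiom that we study is the following.

\begin{description}
\item[FN False-Name-Proofness:] For every disguise $(N',v')$ of $i$ in $(N,v)$ and every $a\in I$,
\[\M_a(N',v')\le\M_i(N,v).\]
\end{description}

FN treats a collection of rewards as worth its best member. This is appropriate when rewards are nested, for instance when they are successively degraded versions of one model. If rewards can be combined into something better, FN is still necessary to deter manipulation, so our impossibility result continues to apply. Our positive results concern FN as stated.

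\subsection{Fairness Axioms}

A player $u$ is \emph{useless} if $v(A+u)=v(A)$ for all $A$. In the following, $i$ and $j$ are distinct members of $C$.

\begin{description}
\item[F1 Uselessness:] A useless player receives $0$, and its presence changes no other reward.
\item[F2 Symmetry:] If $v(A+i)=v(A+j)$ for all $A\subseteq N\setminus\{i,j\}$, then $\M^C_i=\M^C_j$.
\item[F3 Strict Desirability:] If $v(A+i)\ge v(A+j)$ for all $A\subseteq N\setminus\{i,j\}$, strictly for some non-empty $A\subseteq C\setminus\{i,j\}$, then $\M^C_i>\M^C_j$.
\item[F4 Strict Monotonicity:] If $v'\ge v$ on subsets of $C$, with equality on subsets of $C-i$, and $v'(C)>v(C)$, then $\M_i(C,v')>\M_i(C,v)$.
\item[F5 Balanced Reciprocity:] $\M^C_i-\M^{C-j}_i=\M^C_j-\M^{C-i}_j$.
\end{description}

Without F5, false names cost no efficiency: paying $v(C)$ to every member who is not useless in $(C,v)$, and $0$ to the others, satisfies R1, R2, R3(1), R4, F1, F2 and FN.

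\subsection{A Bound on Every Solution}

We start with a classical description of F5 \cite{myerson,hmc}.

\begin{lemma}\label{lem:pot}
A mechanism satisfies F5 if and only if there is a function $P$ on games, called its potential, that vanishes on the empty game and satisfies $\M_i(N,v)=P(N,v)-P(N-i,v)$.
\end{lemma}
\begin{proof}
Let the players enter one by one, and add up the rewards they receive on entry. F5 says that swapping two consecutive players does not change this sum. So the sum is independent of the order and defines $P$. Conversely, given $P$, both sides of F5 equal $P(C)-P(C-i)-P(C-j)+P(C-i-j)$.
\end{proof}

Say that $a$ \emph{covers} another player $y$ if $v(A+a+y)=v(A+a)$ for all $A$. This holds when the data of $y$ is part of the data of $a$.

\begin{lemma}\label{lem:basic}
Let $\M$ satisfy R1, R2, F5 and FN. Then $P\ge0$, and:
\begin{enumerate}
\item[(a)] $P$ is invariant under renaming players.
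\item[(b)] If $v\le w$, then $P(N,v)\le P(N,w)$.
\item[(c)] If $a$ covers $y$, then $\M_y(N,v)\le\M_y(N-a,v)$.
\item[(d)] A useless player receives $0$, so deleting it does not change $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
R1 gives $P\ge0$.

(a) If one player takes an unused name, each of the two games is a disguise of that player in the other. Its reward is therefore unchanged, and so is the subgame without it. Every renaming is a sequence of such steps.

(b) Raise the values from $v$ to $w$ one coalition at a time, in order of decreasing size. All intermediate games are monotonic. When the value of $A\neq\emptyset$ is raised, pick $i\in A$. The old game is a disguise of $i$ in the new one, and both agree on $N-i$. Hence $P$ does not decrease.

(c) The game $(N,v)$ is a disguise of $a$ in $(N-y,v)$ with $I=\{a,y\}$. By F5 and FN,
\[\M^N_y-\M^{N-a}_y=\M^N_a-\M^{N-y}_a\le0 .\]

(d) Every other player covers a useless player $u$. Repeated use of (c), followed by R2, gives $\M^N_u\le\M^{\{u\}}_u\le v_u=0$. Now apply R1.
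\end{proof}

\begin{theorem}\label{thm:lower}
If a mechanism for all monotonic games satisfies R1, R2, R3($\alpha$), F5 and FN, then $\alpha\le1/4$.
\end{theorem}

The proof uses FN only through Lemma~\ref{lem:basic}. It therefore needs just three manipulations: changing one's name, withholding data, and adding a single name with a partial copy.

\medskip\noindent\textbf{Sketch of proof.}
Fix values $\theta_1<\dots<\theta_T$. We use games in which data items have levels, and a coalition reaches the value $\theta_t$ once it holds all items up to level $t$. Let $G(x)$ be the infimum of the potential over such games in which every item of level $s$ has at least $x_s$ holders.

The key step shows that this infimum does not change if each player may hold items of one level only. To replace a holder of an item by a fresh name $y$, we add many new items of the same level. Lemma~\ref{lem:basic}(c) then bounds the reward of $y$ by a term of a convergent telescoping series, so the replacement raises the potential arbitrarily little.

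This gives two views of $G$. A player who holds all items up to level $t$ raises $t$ coordinates at once, so feasibility bounds the \emph{sum} of the slopes of $G$. A single-level player affects only one coordinate, so efficiency forces a \emph{single} slope to be large. A limiting argument turns this into numbers $\mu_1,\dots,\mu_T\ge0$ with
\begin{equation}\label{eq:bid}
\sum_{s\le t}\mu_s\le\theta_t\quad\text{and}\quad\max_{s\le t}\mu_s\ge\alpha\theta_t\qquad(1\le t\le T).
\end{equation}
These are online bidding constraints. For $\alpha>1/4$ they have no solution if the values $\theta_t$ form a sufficiently fine and long geometric sequence. The complete proof is in Appendix~\ref{app:lower}.

\medskip
The bound is not an artifact of requiring the gain to be exactly zero.

\begin{corollary}
For every $\alpha>1/4$ there is an $n$ with the following property. Every mechanism that satisfies R1, R2, R3($\alpha$) and F5 on the games with at most $n$ players violates FN by more than $v(N)/n$ within these games.
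\end{corollary}
\begin{proof}
The mechanisms satisfying R1 and R2 form a product of compact intervals. Let $X_n$ consist of those that, on games with at most $n$ players, satisfy R3($\alpha$), F5, and FN up to an additive $v(N)/n$. These sets are closed and nested, and their intersection is empty by Theorem~\ref{thm:lower}. So some $X_n$ is empty. A mechanism defined only for at most $n$ players can be extended by zero rewards.
\end{proof}

\section{A Solution Function with Optimal Efficiency}

We now attain the bound. The idea is to divide the value scale into the slices $[2^{j-1},2^j]$, $j\in\mathbb Z$, and to award each slice to the players who can most cheaply push the coalition below its upper end. For $s\ge0$ let
\[\ell_j(s)=\min\{\max\{s-2^{j-1},0\},\,2^{j-1}\}\]
be the length of the part of slice $j$ below $s$, so that $\sum_j\ell_j(s)=s$. Give player $i$ the weight $w_j(i)=2^{j-1}-\ell_j(v_i)$, the part of the slice that it cannot reach alone. A \emph{$j$-cut} of $C$ is a set $B\subseteq C$ with $v(C\setminus B)<2^j$. Let $\tau_j(C)$ be the least total $w_j$-weight of a $j$-cut of $C$. The \emph{doubling mechanism} is
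\begin{equation}\label{eq:D}
\D^C_i=v_i+\sum_{j\in\mathbb Z}\bigl(\tau_j(C)-\tau_j(C-i)\bigr).
\end{equation}
The series converges absolutely, since $0\le\tau_j(C)\le|C|2^{j-1}$, and $\tau_j(C)=0$ when $2^j>v(C)$.

\begin{theorem}\label{thm:upper}
On all monotonic games, $\D$ satisfies R1, R2, R3($1/4$), R4, F1, F2, F5 and FN. It also satisfies F3 and F4 with $\ge$ in place of $>$ in their conclusions.
\end{theorem}
\begin{proof}
\emph{F5.} The function $\sum_{i\in C}v_i+\sum_j\tau_j(C)$ is a potential for $\D$.

For the other axioms we rewrite \eqref{eq:D}. A $j$-cut of $C$ restricts to a $j$-cut of any subset of $C$, so $\tau_j$ is non-decreasing. Let $\kappa_j(C,i)$ be the least weight of a $j$-cut of $C$ that avoids $i$, or $\infty$ if there is none. Put $\Delta_j(C,i)=\kappa_j(C,i)-\tau_j(C-i)\ge0$. Distinguishing whether a cut contains $i$ gives
\[\tau_j(C)=\min\{w_j(i)+\tau_j(C-i),\ \kappa_j(C,i)\},\]
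and hence
\begin{equation}\label{eq:terms}
\D^C_i=\sum_{j}\min\{2^{j-1},\ \ell_j(v_i)+\Delta_j(C,i)\}.
\end{equation}

\emph{R1 and R4.} Term $j$ of \eqref{eq:terms} is at least $\ell_j(v_i)$.

\emph{R2.} It suffices to bound term $j$ by $\ell_j(v(C))$. If $2^j\le v(C)$, then $\ell_j(v(C))=2^{j-1}$. Otherwise the empty set is a $j$-cut, so $\Delta_j(C,i)=0$ and the term equals $\ell_j(v_i)\le\ell_j(v(C))$.

\emph{R3($1/4$).} We may assume $v(C)>0$. Choose $j$ with $2^j\le v(C)<2^{j+1}$. A $j$-cut of least weight is non-empty, and each of its members $i$ has $\tau_j(C)=w_j(i)+\tau_j(C-i)$. For such $i$, term $j$ equals $2^{j-1}>v(C)/4$.

\emph{FN.} Let $(N',v')$ be a disguise of $i$, let $a\in I$, and mark the quantities of this game with primes. The weights of the players in $N-i$ are unchanged. By \eqref{eq:disguise}, $v'_a\le v_i$, and a $j$-cut of $N$ that avoids $i$ is a $j$-cut of $N'$ that avoids $a$. Hence $\kappa'_j(N',a)\le\kappa_j(N,i)$. Since $N'-a\supseteq N-i$, we also have $\tau'_j(N'-a)\ge\tau_j(N-i)$. So $\Delta'_j(N',a)\le\Delta_j(N,i)$, and no term of \eqref{eq:terms} increases.

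\emph{F1 to F4.} Lemma~\ref{lem:basic} now applies. Part (d) and F5 give F1. If $v(A+i)\ge v(A+j)$ for all $A$ avoiding $i$ and $j$, parts (a) and (b) give $\D^C_i-\D^C_j=P(C-j)-P(C-i)\ge0$. This proves F2 and the weak form of F3. The weak form of F4 is FN with $I=\{i\}$.
\end{proof}

An arbitrarily small loss of efficiency restores strictness. The proof is in Appendix~\ref{app:strict}.

\begin{corollary}\label{cor:strict}
For every $\alpha\in[0,1/4)$, some mechanism satisfies R1, R2, R3($\alpha$), R4, R5, F1 to F5 and FN on all monotonic games.
\end{corollary}

\section{Full Efficiency Falsifies False-Name-Proofness}

We return to the mechanism $\M^*$ of \cite{fmo}. It satisfies R2, R3(1) and F5, which force its potential to obey
\[P^*(C)=v(C)+\min_{i\in C}P^*(C-i).\]
Thus $P^*(C)$ is the least cost of an order of $C$, where the cost is the sum of the values of all prefixes.

\begin{theorem}\label{thm:attack}
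Under $\M^*$, no name in a disguise with $k$ names receives more than $k$ times the honest reward. Conversely, for all integers $k\ge2$ and $b\ge1$ there is a coverage game with three items in which a player with honest reward $1+1/b$ obtains the full value $v(N)=k+1/b$ by using $k$ names.
\end{theorem}
\begin{proof}
Take an optimal order of $N$, and let $c$ be the value of the prefix that ends with $i$. Deleting $i$ saves at least $c$, so $\M^*_i(N,v)\ge c\ge0$. In particular, adding players never decreases $P^*$, and so $P^*(N'-a,v')\ge P^*(N-i,v)$. Replacing $i$ in the order by the $k$ names shows $P^*(N',v')\le P^*(N,v)+(k-1)c$. Together these give $\M^*_a(N',v')\le k\,\M^*_i(N,v)$.

For the converse put $m=k-1$ and $\beta=1/b$. The items $\mathsf X,\mathsf Y,\mathsf Z$ have weights $1,\beta,m$, with total $V=k+\beta$. There are $n_1=mb$ players holding $\{\mathsf X\}$, and $n_2=m(mb+1)=n_1(V-1)$ players holding $\{\mathsf Y,\mathsf Z\}$. The manipulator holds $\{\mathsf X,\mathsf Y\}$ and adds $f\le m$ false names, each holding $\{\mathsf Y\}$.

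Given an order of the items, charge each player the weight of the shortest initial segment that contains its items. Then $P^*$ is the least total charge. Indeed, sorting the players by their last item costs at most the total charge, and sorting the items by first appearance in an order of the players charges at most the cost of that order. Every holder of $\mathsf Z$ holds $\mathsf Y$, so we may assume that $\mathsf Y$ precedes $\mathsf Z$.

Let $d\in\{0,1\}$ indicate whether the manipulator's original name is present. After subtracting $c_f=n_1+n_2V+f\beta$, the total charges are as follows.
\[
\begin{array}{c|c|c}
\mathsf{XYZ}&\mathsf{YXZ}&\mathsf{YZX}\\\hline
f+d(1+\beta)&m+d(1+\beta)&dV
\end{array}
\]
Hence $P^*=c_f+d(1+\beta+f)$, and the original name receives $1+\beta+f$. Compare $f=0$ with $f=m$.
\end{proof}

\begin{example}\label{ex}
Let $k=2$ and $b=1$. Four players hold $\{\mathsf X\}$, $\{\mathsf Y,\mathsf Z\}$, $\{\mathsf Y,\mathsf Z\}$ and $\{\mathsf X,\mathsf Y\}$, and each item has weight $1$. For $(d,f)=(0,0),(1,0),(0,1),(1,1)$, the potential $P^*$ is $7,9,8,11$. So submitting $\mathsf Y$ a second time raises the last player's reward from $2$ to the full value $3$. Under $\D$, its honest reward is $2$, and after the manipulation each of its two names receives $2$.
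\end{example}

The games behind Theorem~\ref{thm:lower} have complementary data. With diminishing returns, the loss is smaller but does not vanish.

\begin{proposition}
Restrict all games, including disguises, to be submodular. Then the supremum of the $\alpha$ for which R1, R2, R3($\alpha$), F5 and FN are compatible lies in $[1/2,\,17/18]$.
\end{proposition}
\begin{proof}
By induction on the number of players, R2 and R3($\alpha$) give $\alpha P^*\le P\le P^*$. Index the games of Example~\ref{ex} by $(d,f)$. FN requires $P(1,1)+P(0,0)\le P(1,0)+P(0,1)$, so $18\alpha\le17$.

For the other bound, let $\sigma_\theta(C)=\min\{|B|:B\subseteq C,\ v(C\setminus B)<\theta\}$ for $\theta>0$, and put
\[\U^C_i=\int_0^\infty\bigl(\sigma_\theta(C)-\sigma_\theta(C-i)\bigr)\,d\theta .\]
The integrand is $0$ or $1$. It vanishes for $\theta>v(C)$ and equals $1$ for all members of a minimizing set $B_\theta$. So R1 and R2 hold, and F5 and FN follow as in Theorem~\ref{thm:upper} with unit weights. Let $p\ge0$ be the vector of marginal contributions along some order of $C$. Then $p(C)=v(C)$, and submodularity gives $p(A)\le v(A)$ for $A\subseteq C$. Hence $p(B_\theta)\ge v(C)-\theta$, and
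\[\sum_{i\in C}p_i\,\U^C_i\ge\int_0^{v(C)}(v(C)-\theta)\,d\theta=\frac{v(C)^2}{2}.\]
So some player receives at least $v(C)/2$.
\end{proof}

\section{Related Work}

The closest work is that of Filter and colleagues \cite{fmo}, who build on the model of Sim and colleagues \cite{sim}. Axiom F5 is Myerson's balanced contributions condition \cite{myerson}, and the potential of Lemma~\ref{lem:pot} is due to Hart and Mas-Colell \cite{hmc}. The mechanism $\M^*$ can be read as the egalitarian solution of Kalai and Samet \cite{ks} when a coalition may give each member up to $v(C)$. Its potential is the optimum of the minimum linear ordering problem of Iwata, Tetali and Tripathi \cite{itt}.

False-name-proofness originates in auction theory \cite{ysm}, and Yokoo and colleagues \cite{yokoo} studied false names and hidden skills in coalitional games. For data markets, payments that resist replication were studied by Agarwal, Dahleh and Sarkar \cite{ads}, by Ohrimenko, Tople and Tschiatschek \cite{ott}, by Han and colleagues \cite{han}, and recently by Burnat and Davidson \cite{bd}. In these data markets the payments to a manipulator's names add up, which makes the Shapley value vulnerable. Under FN only the best name counts. The Shapley value then satisfies both FN and F5 (Appendix~\ref{app:strict}), but it guarantees its best-rewarded player only $v(C)/|C|$. We know of no earlier bound on the efficiency that is compatible with these two axioms beyond this guarantee.

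The doubling strategy for online bidding and its optimality are folklore. Our last step, in Appendix~\ref{app:bid}, adapts the proof given by Chrobak, Kenyon, Noga and Young \cite{ckny}, who credit it to Azar. The quadratic penalties in Appendix~\ref{app:slopes} are a standard device from the theory of viscosity solutions \cite{cil}. Our contribution to the lower bound is the reduction from arbitrary mechanisms to bidding, in particular Lemma~\ref{lem:pure}.

\section{Conclusion}

For monotonic games with non-negative, feasible rewards, balanced reciprocity and false-name-proofness together allow a guarantee of exactly one quarter of the coalition's value for the best-rewarded player. Either axiom alone is compatible with the full value. Individual rationality, symmetry and uselessness cause no further loss.

Several questions remain open. We do not know the optimal constant for submodular games, or whether the strict axioms F3 and F4 can hold at exactly $1/4$. Our proof uses compactness and gives no explicit number of players at which a given $\alpha>1/4$ fails. Finally, one may ask how the optimal efficiency grows when a manipulator is allowed to gain a bounded factor.

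\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\M$ satisfy R1, R2, R3($\alpha$), F5 and FN with $\alpha>0$, and let $P$ be its potential. Fix numbers $0=\theta_0<\theta_1<\dots<\theta_T=1$, to be chosen at the end.

\subsection{Archives}

An \emph{archive} $W$ consists of finitely many players and finitely many items. Each item has a level in $\{1,\dots,T\}$ and a possibly empty set of holders among the players. At least one item has level $1$. The value of a coalition $A$ is $\theta_t$, where $t\in\{0,\dots,T\}$ is largest such that every item of level at most $t$ has a holder in $A$. This is a monotonic game, and we write $P(W)$ and $\M_i(W)$ for its potential and rewards. Deleting a set $O$ of players, while keeping all items, gives the archive $W-O$ of the corresponding subgame.

Adding an item can only lower the game, and a player without items is useless. So Lemma~\ref{lem:basic}(b) and (d) give the following rule.
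\begin{quote}
$(*)$ If $W'$ arises from $W$ by adding new items, with any holders, and new players who hold only new items, then $P(W')\le P(W)$.
\end{quote}
By Lemma~\ref{lem:basic}(b), taking an item away from one of its holders does not increase $P$ either.

An archive \emph{has supply} $x\in\mathbb Z_{\ge0}^T$ if every item of level $s$ has at least $x_s$ holders, for each $s$. A player is \emph{pure} if it does not hold items of two different levels. An archive is pure if all its players are.

\subsection{Making All Players Pure}

\begin{lemma}\label{lem:pure}
For every archive $W$ with supply $x$ and every $\varepsilon>0$, there is a pure archive $W'$ with supply $x$ and $P(W')\le P(W)+\varepsilon$.
\end{lemma}
\begin{proof}
Let $p$ be a player who is not pure. We describe a step that takes one item away from $p$ and increases $P$ by at most a prescribed $\eta>0$.

Let $s$ be the lowest level at which $p$ holds an item, let $g$ be such an item, and let $O$ be the set of the other holders of $g$. For $k\ge1$, form $W_k$ from $W$ by adding
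\begin{itemize}
\item players $q_1,\dots,q_k$ and items $g_1,\dots,g_k$ of level $s$, where $g_j$ is held by $O\cup\{q_j\}$;
\item a player $y$ who holds only $g$.
\end{itemize}
By $(*)$, $P(W_k-y)\le P(W)$. Every member of $O$ covers $y$. Put $V_k=W_k-O$, and apply Lemma~\ref{lem:basic}(c) once for each member of $O$. This gives
\begin{equation}\label{eq:step}
P(W_k)=P(W_k-y)+\M_y(W_k)\le P(W)+\M_y(V_k).
\end{equation}

Let $Q_k$ arise from $V_k$ by deleting $p$, $y$ and all items held by $p$. It still has an item of level $1$: this is $g_1$ if $s=1$, and otherwise no item of level $1$ was deleted. By $(*)$, $P(V_k)\le P(Q_k)$.

In $V_k-y$, player $p$ is the only holder of $g$. A coalition containing $p$ holds all items of $p$. A coalition without $p$ misses $g$, so its value is at most $\theta_{s-1}$. The other items of $p$ have level at least $s$ and therefore do not affect that value. Thus deleting these other items does not change the game. What remains is $Q_{k+1}$, with $p$ and $g$ in the roles of $q_{k+1}$ and $g_{k+1}$. By Lemma~\ref{lem:basic}(a), $P(V_k-y)=P(Q_{k+1})$. Hence
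\[\M_y(V_k)=P(V_k)-P(V_k-y)\le P(Q_k)-P(Q_{k+1}).\]
Since $P\ge0$, the right-hand side is at most $\eta$ for some $k$. For this $k$, \eqref{eq:step} gives $P(W_k)\le P(W)+\eta$.

We finish the step by taking $g$ away from $p$ in $W_k$, which does not increase $P$. Each of $g,g_1,\dots,g_k$ now has $|O|+1\ge x_s$ holders, so the archive has supply $x$.

The step removes an item from $p$ and gives it no new one. All new players are pure. For every other player, the set of levels at which it holds items is unchanged, because the members of $O$ already held an item of level $s$. We can therefore treat the impure players one after another, each in finitely many steps. Using $\eta=\varepsilon2^{-n}$ in the $n$th step proves the lemma.
\end{proof}

\subsection{Two Inequalities for the Least Potential}

Let $G(x)$ be the infimum of $P(W)$ over all archives with supply $x$. This function is finite, non-negative and non-decreasing. By Lemma~\ref{lem:pure}, it is also the infimum over pure archives with supply $x$. Write $e_s$ for the $s$th unit vector.

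\begin{lemma}\label{lem:G}
For $1\le r\le T$ the following hold.
\begin{enumerate}
\item[(G1)] If $x_1,\dots,x_r\ge1$, then $G(x)\ge\alpha\theta_r+G(x-e_s)$ for some $s$ with $x_s\ge1$.
\item[(G2)] If $x_s=0$ for all $s>r$, then $G(x+e_1+\dots+e_r)\le G(x)+\theta_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(G1) Let $W$ be a pure archive with supply $x$. Its grand coalition has value at least $\theta_r$, so some player $i$ receives at least $\alpha\theta_r$. If $i$ holds items of a level $s$ with $x_s\ge1$, then by purity $W-i$ has supply $x-e_s$. Otherwise $W-i$ has supply $x$, and hence supply $x-e_1$. In both cases
\[P(W)\ge\alpha\theta_r+\min_{s:\,x_s\ge1}G(x-e_s).\]
Take the infimum over pure $W$.

(G2) Let $W$ have supply $x$. If $r<T$, add an item of level $r+1$ without holders. This preserves the supply and does not increase $P$. Then add a player who holds all items of level at most $r$. The resulting archive has supply $x+e_1+\dots+e_r$ and value $\theta_r$. By R2, its potential is at most $P(W)+\theta_r$.
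\end{proof}

\subsection{Extracting the Slopes}\label{app:slopes}

If $G$ were linear, its coefficients would satisfy \eqref{eq:bid}. In general we obtain suitable numbers by eliminating one coordinate at a time.

\begin{lemma}\label{lem:slopes}
There are $\mu_1,\dots,\mu_T\ge0$ that satisfy \eqref{eq:bid}.
\end{lemma}
\begin{proof}
We proceed in stages $t=1,\dots,T$. At the start of stage $t$ we have numbers $\mu_1,\dots,\mu_{t-1}\ge0$, with sum $\Sigma$ and maximum $\bar\mu$ (both $0$ if $t=1$). We also have a non-decreasing function $H$ of non-negative integer vectors $x=(x_t,\dots,x_T)$ such that, for $t\le r\le T$:
\begin{enumerate}
\item[(H1)] If $\bar\mu<\alpha\theta_r$ and $x_t,\dots,x_r\ge1$, then $H(x)\ge\alpha\theta_r+H(x-e_s)$ for some $s$ with $x_s\ge1$.
\item[(H2)] If $x_s=0$ for all $s>r$, then $H(x+e_t+\dots+e_r)\le H(x)+\theta_r-\Sigma$.
\end{enumerate}
For $t=1$ we take $H=G$, by Lemma~\ref{lem:G}. Monotonicity and (H2) with $r=T$ show that raising one coordinate by one increases $H$ by at most $1$.

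\emph{Choice of $\mu_t$.} Write $x=(m,z)$ with $m=x_t$, and let $h(m)=H(m,0)$. For each integer $j\ge2$, let $m_j$ minimize $h(m)+(m-j^2)^2/j$ over the integers $m\ge0$. Comparison with $m=j^2$ gives $(m_j-j^2)^2/j\le|m_j-j^2|$, so $|m_j-j^2|\le j$. Put $\lambda_j=2(j^2-m_j)/j\in[-2,2]$. Minimality of $m_j$ says that
\begin{equation}\label{eq:touch}
h(m)\ge h(m_j)+\lambda_j(m-m_j)-\frac{(m-m_j)^2}{j}\qquad(m\ge0).
\end{equation}
Taking $m=m_j\pm1$ yields
\begin{equation}\label{eq:sandwich}
h(m_j)-h(m_j-1)-\frac1j\le\lambda_j\le h(m_j+1)-h(m_j)+\frac1j .
\end{equation}
Pass to a subsequence along which $\lambda_j$ converges, and call the limit $\mu_t$. By \eqref{eq:sandwich}, monotonicity and (H2) with $r=t$, we have $0\le\mu_t\le\theta_t-\Sigma$. If $\bar\mu<\alpha\theta_t$, then (H1) at $(m_j,0)$ gives $h(m_j)-h(m_j-1)\ge\alpha\theta_t$, and so $\mu_t\ge\alpha\theta_t$. Thus \eqref{eq:bid} holds for the index $t$. If $t=T$, we are done.

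\emph{The next function.} Define
\[
\varphi_j(m)=h(m_j)+\lambda_j(m-m_j)-\frac{2(m-m_j)^2}{j},\qquad
H_j(z)=\min_{m\ge0}\bigl[H(m,z)-\varphi_j(m)\bigr].
\]
Let $|z|$ be the sum of the coordinates of $z$. By monotonicity and \eqref{eq:touch}, the bracket is at least $(m-m_j)^2/j$. At $m=m_j$ it is at most $|z|$. So the minimum is attained, $0\le H_j(z)\le|z|$, and a minimizer $m^*=m^*(j,z)$ satisfies $|m^*-m_j|\le\sqrt{j|z|}$. For fixed $z$ it follows that $m^*\ge1$ for large $j$, and that
\begin{equation}\label{eq:diff}
\varphi_j(m^*+1)-\varphi_j(m^*)\to\mu_t,\qquad\varphi_j(m^*)-\varphi_j(m^*-1)\to\mu_t .
\end{equation}
By a diagonal argument, pass to a further subsequence along which $H_j$ converges pointwise to a function $H'$. It is non-decreasing, as each $H_j$ is. We verify (H1) and (H2) for $H'$ and $r\ge t+1$.

\emph{Proof of (H2).} Let $z_s=0$ for all $s>r$. Use $m^*+1$ as a candidate in the minimum that defines $H_j(z+e_{t+1}+\dots+e_r)$, and apply (H2) to $H$ at $(m^*,z)$. This gives
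\[H_j(z+e_{t+1}+\dots+e_r)\le H_j(z)+\theta_r-\Sigma-\bigl(\varphi_j(m^*+1)-\varphi_j(m^*)\bigr).\]
By \eqref{eq:diff}, the limit is (H2) for $H'$ with the new sum $\Sigma+\mu_t$.

\emph{Proof of (H1).} Let $\max\{\bar\mu,\mu_t\}<\alpha\theta_r$ and $z_{t+1},\dots,z_r\ge1$. For large $j$, (H1) applies to $H$ at $(m^*,z)$ and provides an index $s$. Minimality of $m^*$ and \eqref{eq:diff} give, for large $j$,
\[H(m^*,z)-H(m^*-1,z)\le\varphi_j(m^*)-\varphi_j(m^*-1)<\alpha\theta_r .\]
So $s\ne t$, and therefore
\[H_j(z)\ge\alpha\theta_r+H(m^*,z-e_s)-\varphi_j(m^*)\ge\alpha\theta_r+H_j(z-e_s).\]
Some index $s$ occurs for infinitely many $j$. Passing to the limit along these $j$ proves (H1) for $H'$.
\end{proof}

\subsection{The Bidding Bound}\label{app:bid}

Suppose that $\alpha>1/4$. Choose $\rho>1$ with $\gamma=\alpha/\rho>1/4$, and put $K=1/(\gamma-1/4)$. Choose $T$ so large that $4^K\rho^{1-T}<\alpha$, and set $\theta_t=\rho^{t-T}$ for $1\le t\le T$. Take $\mu_1,\dots,\mu_T$ from Lemma~\ref{lem:slopes}. Note that $\mu_1\ge\alpha\theta_1>0$.

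Let $1=t_1<\dots<t_J$ be the indices at which $\mu_t$ exceeds all earlier terms. Put $b_j=\mu_{t_j}$, $B_j=b_1+\dots+b_j$ and $B_0=0$. For $j<J$, \eqref{eq:bid} gives
\begin{equation}\label{eq:rec}
b_j=\max_{s<t_{j+1}}\mu_s\ge\alpha\,\theta_{t_{j+1}-1}=\gamma\,\theta_{t_{j+1}}\ge\gamma B_{j+1}.
\end{equation}
In terms of $u_j=B_{j-1}/B_j\in[0,1)$, this reads $(1-u_j)u_{j+1}\ge\gamma$. Since $(1-u_j)u_j\le1/4$, it follows that $u_{j+1}-u_j\ge\gamma-1/4$. Hence $J-1\le K$. Inequality \eqref{eq:rec} also gives $b_{j+1}\le B_{j+1}\le4b_j$. Therefore
\[\alpha=\alpha\theta_T\le b_J\le4^Kb_1\le4^K\theta_1=4^K\rho^{1-T}<\alpha,\]
a contradiction. This proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Corollary \ref{cor:strict}}\label{app:strict}

The Shapley value $\phi_i$ is the expected marginal contribution of $i$ in a uniformly random order. It satisfies F5 \cite{myerson}. It also satisfies FN. Indeed, in a random order of $N'$, the set $A$ of predecessors of $a$ in $N-i$ is distributed like the set of predecessors of $i$ in a random order of $N$. By \eqref{eq:disguise} and monotonicity, the marginal contribution of $a$ is at most $v(A+i)-v(A)$.

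For $\theta>0$, let $u_\theta(A)=1$ if $v(A)\ge\theta$ and $u_\theta(A)=0$ otherwise. Let $C_\theta=\{i\in C:v_i<\theta\}$, and define
\[
L^\theta_i(C,v)=\begin{cases}1&\text{if }v_i\ge\theta,\\ \phi_i(C_\theta,u_\theta)&\text{otherwise,}\end{cases}
\qquad
\LL^C_i=\int_0^\infty L^\theta_i(C,v)\,d\theta .
\]

\emph{R1, R2 and R4.} The integrand is a step function with values in $[0,1]$. It equals $1$ for $\theta\le v_i$ and $0$ for $\theta>v(C)$.

\emph{F5.} For $i,j\in C_\theta$, F5 for $L^\theta$ is F5 for the Shapley value. If one of them lies outside $C_\theta$, both sides are zero.

\emph{FN.} If $v_i\ge\theta$, then $i$ already receives the maximum $1$ at this threshold. Otherwise all names in $I$ lie in $N'_\theta$, and $(N'_\theta,u'_\theta)$ is a disguise of $i$ in $(N_\theta,u_\theta)$. So FN holds for each $L^\theta$, and hence for $\LL$. F1 and F2 now follow as in Theorem~\ref{thm:upper}.

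\emph{F3.} Under its premise, $L^\theta_i\ge L^\theta_j$ for all $\theta$. This is clear if $v_i\ge\theta$. Otherwise $i,j\in C_\theta$, and $\phi_i-\phi_j$ is a combination, with positive coefficients, of the differences $u_\theta(A+i)-u_\theta(A+j)\ge0$ for $A\subseteq C_\theta\setminus\{i,j\}$. Now take $B\subseteq C\setminus\{i,j\}$ and $\theta$ with $v(B+j)<\theta\le v(B+i)$. Then $B+j\subseteq C_\theta$. If $i\in C_\theta$, the difference for $A=B$ is positive. If $i\notin C_\theta$, then $L^\theta_i=1>L^\theta_j$, because $j$ contributes nothing when it comes first. So the inequality is strict on an interval.

\emph{F4.} Under its premise, FN gives $L^\theta_i(C,v')\ge L^\theta_i(C,v)$ for all $\theta$. For $v(C)<\theta\le v'(C)$, the right-hand side is $0$. The left-hand side is positive: either $v'_i\ge\theta$, or $C_\theta=C$ under $v'$ and $i$ contributes $1$ when it comes last.

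Finally, consider $4\alpha\D+(1-4\alpha)\LL$. It inherits R1, R2, R4, F1, F2, F5 and FN from both components. It satisfies R3($\alpha$) because $\D$ satisfies R3($1/4$) and $\LL\ge0$. It satisfies F3 and F4 because $\D$ satisfies their weak forms and $\LL$ has positive weight. R5 holds by convention. \qed

\end{document}
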